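# A Short Proof of the Generalization Bound for Metric Learning from Few Positives

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Notations

Let $S=(z_1,\dots,z_m)$ consist of $m>1$ independent examples $z_i=(x_i,y_i)$ with law $\mathcal D$, where $x_i\in\mathbb R^d$, $\|x_i\|_2\le K$ for some $K>0$, and $y_i\in\{-1,1\}$. Write $m_+$ for the number of positive labels. Metrics are chosen in the compact convex set $\mathcal C=\{M:0\preceq M\preceq I\}$ of symmetric matrices, equipped with the Frobenius norm. We set $d_M(x,x')^2=(x-x')^TM(x-x')$.

A triplet $(z_i,z_j,z_k)$ is *active* if $y_i=y_j\ne y_k$. It then carries one of two *hinge terms*:

- $\ell_{FN}=[1-c+d_M(x_i,x_j)^2-d_I(x_i,x_k)^2]_+$ if $y_i=1$,
- $\ell_{FP}=[1-c+d_I(x_i,x_j)^2-d_M(x_i,x_k)^2]_+$ if $y_i=-1$.

The loss $\ell$ is $(1-\alpha)\ell_{FN}$ in the first case, $\alpha\,\ell_{FP}$ in the second, and zero on inactive triplets. We assume that $B=1-c+4K^2$ is positive, since otherwise the loss vanishes identically. The empirical and true risks are

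$$R_S(M)=\frac1{m^3}\sum_{i,j,k=1}^m\ell(M,z_i,z_j,z_k),\qquad R(M)=\mathbb E_{S'\sim\mathcal D^m}[R_{S'}(M)].\tag{1}$$

Given $\mu>0$, the algorithm of Viola et al. (2020) returns

$$M_S=\operatorname*{arg\,min}_{M\in\mathcal C}\;R_S(M)+\mu\|M-I\|_F^2 .\tag{2}$$

These authors define $\alpha$ as $m_+/m$, but hold it constant in their proofs. We cover both cases: $\alpha$ is either a constant in $[0,1]$, or the rate of positives of the sample on which the empirical risk is computed.

For $\delta\in(0,1)$, put

$$\varepsilon=\sqrt{\frac{\ln(2/\delta)}{2m}},\qquad \kappa=\frac{12}{\mu}\big((1-\alpha)K^2\big)^2,\qquad \gamma=(1-\alpha)B .$$

The main theorem of Viola et al. (2020, supplementary material, Theorem 3) concerns the imbalanced setting $\alpha<1/2$. It states that, with probability at least $1-\delta$,

$$R(M_S)\le R_S(M_S)+\frac{2\kappa}m+(2\kappa+2\gamma)\,\varepsilon .\tag{3}$$

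Section 2 proves a two-sided bound which implies (3) with these constants, even without the term $2\kappa/m$. The only concentration result that we quote is Hoeffding's lemma for one real random variable. Section 3, which is not needed for (3), treats two other conventions for the true risk and the errors made on a new triplet.

## 2 Generalization Guarantees

We compare $M_S$ with its mean $\bar M=\mathbb E[M_S]$. This matrix is deterministic, so $\mathbb E[R_S(\bar M)]=R(\bar M)$ by definition. Since the risks are Lipschitz, it is enough to show that $M_S$ and $R_S(\bar M)$ are close to their means. One concentration inequality gives both facts at once.

### 2.1 Stability

The original proof follows the uniform stability method of Bousquet and Elisseeff (2002), in the form given for metric learning by Bellet et al. (2015). It establishes the stability of the loss, bounds the expected generalization gap, bounds the increments of the gap, and applies McDiarmid's inequality. The two middle steps are quoted as adaptations of lemmas on pairs. We need neither of them. In particular, we never exchange training and test examples, and overlapping triplets or repeated indices need no separate probabilistic treatment. What remains of that method is one use of strong convexity.

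The closest precedent for our argument is Liu et al. (2017), who showed that a stable parameter concentrates around its mean. They then pass to the risk through Rademacher complexity and contraction, while Rivasplata et al. (2018) do so through a PAC-Bayes theorem. For (3), a triangle inequality is enough. Comparing the output with a deterministic parameter is itself classical for support vector machines (Steinwart and Christmann, 2008, Chapter 6). There the reference is the regularized population minimizer, and it is handled through a subgradient representation, which the mean does not require. Chen et al. (2023) obtain triplet bounds with a better dependence on the stability constant, by a longer analysis.

In what follows, a *statistic* is a bounded measurable function of $S$ with values in a Euclidean space. We use a leave-one-out form of the argument stability of Liu et al. (2017).

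**Definition 1.** Let $\beta>0$. A statistic $X$ is *$\beta$-stable* if, for every index $l$, there is a statistic $X^l$ that does not depend on $z_l$ and satisfies
$$\|X-X^l\|\le\frac{\beta}{2m}.$$

### 2.2 Preliminary Results

The next proposition is a vector form of McDiarmid's inequality. Up to a factor 2, it follows from Pinelis (1994, Theorem 3.5), from whom we borrow the use of the hyperbolic cosine. We prove it directly from Hoeffding's lemma (Hoeffding, 1963): a random variable $\xi\in[-\rho,\rho]$ satisfies $\mathbb E e^{\xi}\le e^{\mathbb E\xi+\rho^2/2}$.

**Proposition 1.** *Let $X_1$ be $\beta_1$-stable and $X_2$ be $\beta_2$-stable. With probability at least $1-\delta$,*
$$\|X_1-\mathbb EX_1\|+\|X_2-\mathbb EX_2\|\le(\beta_1+\beta_2)\,\varepsilon .$$

*Proof.* We first show that a random vector $V$ lying within distance $\rho$ of a fixed point $v$ satisfies
$$\mathbb E\cosh\|V\|\le e^{\rho^2/2}\cosh\|\mathbb EV\|.\tag{4}$$
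Write $v=\|v\|u$ with $u$ a unit vector. Draw $\xi\in\{-\rho,\rho\}$ with $\mathbb E[\xi\mid V]=\langle u,V-v\rangle$. Then
$$\|V\|^2\le\|v\|^2+2\|v\|\langle u,V-v\rangle+\rho^2=\mathbb E\big[(\|v\|+\xi)^2\mid V\big].$$
The function $\cosh\sqrt t=\sum_k t^k/(2k)!$ is increasing and convex for $t\ge0$. Jensen's inequality, followed by Hoeffding's lemma for $\pm\xi$, gives
$$\mathbb E\cosh\|V\|\le\mathbb E\cosh(\|v\|+\xi)\le e^{\rho^2/2}\cosh(\|v\|+\mathbb E\xi).$$
As $\|v\|+\mathbb E\xi=\langle u,\mathbb EV\rangle$, this proves (4).

Now let $\beta=\beta_1+\beta_2$. The statistic $X=(X_1/\sqrt{\beta\beta_1},\,X_2/\sqrt{\beta\beta_2})$ is $1$-stable. By Cauchy–Schwarz, the sum in the statement is at most $\beta\|X-\mathbb EX\|$.

Put $V_l=4m\varepsilon\,(\mathbb E[X\mid z_1,\dots,z_l]-\mathbb EX)$, so that $V_0=0$. Given $z_1,\dots,z_{l-1}$, the vector $V_l$ has mean $V_{l-1}$. By independence and stability, it lies within distance $2\varepsilon$ of $4m\varepsilon\,(\mathbb E[X^l\mid z_1,\dots,z_{l-1}]-\mathbb EX)$. Applying (4) conditionally $m$ times yields $\mathbb E\cosh\|V_m\|\le e^{2m\varepsilon^2}$. By Markov's inequality,
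$$\mathbb P\big(\|X-\mathbb EX\|>\varepsilon\big)\le\frac{e^{2m\varepsilon^2}}{\cosh(4m\varepsilon^2)}\le2e^{-2m\varepsilon^2}=\delta.\qquad\blacksquare$$

### 2.3 Generalization Bound

We start by counting the active triplets.

**Lemma 1.** *The following hold on $\mathcal C$.*

*(i) $R_S$ is convex, and $R_S$ and $R$ are $\Lambda$-Lipschitz with $\Lambda=16K^2/27$.*

*(ii) For each $l$, we have $R_S=Q_l+T_l$, where $Q_l$ is convex and does not depend on $z_l$, while $T_l$ takes values in $[0,B/m]$ and is $(4K^2/m)$-Lipschitz.*

*Proof.* Each squared distance $d_M(x,x')^2$ is linear and $4K^2$-Lipschitz in $M$, with values in $[0,4K^2]$. Hence each hinge term is convex and $4K^2$-Lipschitz, with values in $[0,B]$. The risk $R_S$ is a nonnegative combination of hinge terms, so we only have to add up weights. We use $t^2(1-t)\le4/27$ for $t\in[0,1]$.

(i) With $p=m_+/m$, the total weight is
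$$(1-\alpha)\,p^2(1-p)+\alpha\,(1-p)^2p\le4/27 .$$
This proves the claim for $R_S$, and averaging proves it for $R$.

(ii) Let $n$ be the size of the class of $z_l$ in $S$. We take for $T_l$ the terms whose indices include $l$, and check that their total weight is at most $1/m$.

*Case 1: $\alpha$ is constant.* At most $2n(m-n)+(m-n)^2\le m^2$ active triplets include $l$. Each has weight at most $m^{-3}$, and the other terms do not depend on $z_l$.

*Case 2: $\alpha=m_+/m$.* The weight of an active triplet $(i,j,k)$ is $m^{-4}\,\#\{k':y_{k'}=y_k\}$. We can therefore index the hinge terms by the quadruples with $y_i=y_j\ne y_k=y_{k'}$, each with weight $m^{-4}$. At most $4n(m-n)^2\le m^3$ of these include $l$, and the other terms do not depend on $z_l$. $\blacksquare$

The second claim of the next lemma is proved by the standard strong convexity argument (see, e.g., Shalev-Shwartz et al., 2010).

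**Lemma 2.** *For fixed $M\in\mathcal C$, the statistic $R_S(M)$ is $B$-stable. The statistic $M_S$ is $(4K^2/\mu)$-stable.*

*Proof.* For the first claim, take $X^l=Q_l(M)+B/(2m)$.

For the second, let $M^l$ minimize $Q_l+\mu\|\cdot-I\|_F^2$ on $\mathcal C$. This matrix does not depend on $z_l$. Both $M_S$ and $M^l$ are continuous in $S$, being unique minimizers of jointly continuous functions on a compact set. By strong convexity, each of the two objectives exceeds its minimum by at least $\mu$ times the squared distance to its minimizer. Evaluate each objective at the minimizer of the other and add the two inequalities:
$$2\mu\|M_S-M^l\|_F^2\le T_l(M^l)-T_l(M_S)\le\frac{4K^2}{m}\|M_S-M^l\|_F .$$
Thus $\|M_S-M^l\|_F\le2K^2/(\mu m)$. $\blacksquare$

**Theorem 1.** *In the setting of Section 1, let $\delta\in(0,1)$, and let $\alpha$ be either a constant in $[0,1]$ or $m_+/m$. With probability at least $1-\delta$,*
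$$|R(M_S)-R_S(M_S)|\le\Big(B+\frac{5K^4}{\mu}\Big)\sqrt{\frac{\ln(2/\delta)}{2m}} .$$
*Whenever $\alpha\le1/2$, the right-hand side is at most $(2\kappa+2\gamma)\varepsilon$, so this inequality implies (3).*

*Proof.* The matrix $\bar M=\mathbb E[M_S]$ belongs to $\mathcal C$. By Lemma 1(i),
$$|R(M_S)-R_S(M_S)|\le|R_S(\bar M)-R(\bar M)|+2\Lambda\|M_S-\bar M\|_F .\tag{5}$$
The two terms on the right are the deviations of $X_1=R_S(\bar M)$ and $X_2=2\Lambda M_S$ from their means. By Lemma 2, Proposition 1 applies with
$$\beta_1=B,\qquad\beta_2=\frac{8\Lambda K^2}{\mu}=\frac{128K^4}{27\mu}\le\frac{5K^4}\mu .$$
Finally, $\alpha\le1/2$ gives $2\gamma\ge B$ and $2\kappa\ge6K^4/\mu$. $\blacksquare$

## 3 Classification Guarantees

One may prefer to keep the training value of $\alpha$ when evaluating the loss on new data. With this value frozen, define
$$R'(M)=\mathbb E_{S'\sim\mathcal D^m}\Big[\frac1{m^3}\sum_{i,j,k}\ell(M,z'_i,z'_j,z'_k)\Big],\qquad R''(M)=\mathbb E_{Z\sim\mathcal D^3}[\ell(M,Z)].$$
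For constant $\alpha$, we have $R'=R$. The risk $R''$ is the one that controls the errors on a new triplet. The same argument covers both.

**Theorem 2.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-\delta$: if $\alpha\le1/2$, then*
$$\max\{R'(M_S),R''(M_S)\}\le R_S(M_S)+(2\kappa+2\gamma)\,\varepsilon .$$

*Proof.* Consider the statistic
$$P=\frac1{m^3}\Big(\sum\ell_{FN},\ \sum\ell_{FN}+\sum\ell_{FP}\Big)\in\mathbb R^2,$$
where the sums run over the corresponding active triplets of $S$ and are evaluated at $\bar M$. By the count in Case 1 of Lemma 1, the triplets that include $l$ contribute a point of the square $[0,B/m]^2$. Replacing this point by the center of the square shows that $P$ is $\sqrt2B$-stable. Proposition 1 gives, with probability at least $1-\delta$,
$$\|P-\mathbb EP\|+4\Lambda\|M_S-\bar M\|_F\le(\sqrt2B+10K^4/\mu)\,\varepsilon .$$

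Suppose that this holds and that $\alpha\le1/2$. The vector $w=(1-2\alpha,\alpha)$ has norm at most $1-\alpha$, and $R_S(\bar M)-R'(\bar M)=\langle w,P-\mathbb EP\rangle$. Moreover, $R'$ is $\Lambda$-Lipschitz by Lemma 1(i) for a constant weight. Arguing as in (5) and using $2\le4(1-\alpha)$, we get
$$R'(M_S)-R_S(M_S)\le(1-\alpha)(\sqrt2B+10K^4/\mu)\,\varepsilon\le(\sqrt2\gamma+2\kappa)\,\varepsilon .\tag{6}$$

Three independent examples form an active triplet with probability at most $1/4$, so $R''\le\gamma/4$. This settles the case $m\le4$, where $\varepsilon>1/4$. For $m\ge5$, a fraction at least $1-3/m$ of the triplets have distinct indices, so $R'\ge(1-3/m)R''$. Therefore
$$R''-R'\le\frac{3\gamma}{4m}\le\frac{0.34\,\gamma}{\sqrt m}\le(2-\sqrt2)\,\gamma\,\varepsilon ,$$
where the last step uses $\varepsilon\ge\sqrt{\ln 2/(2m)}$. Adding (6) finishes the proof. $\blacksquare$

For a new triplet $(z_1,z_2,z_3)\sim\mathcal D^3$ independent of $S$, define the probabilities of the two kinds of ordering error:
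$$R_{FP}=\mathbb P\big(y_1=y_2=-1,\ y_3=1,\ d_{M_S}(x_1,x_3)\le d_I(x_1,x_2)\mid S\big),$$
$$R_{FN}=\mathbb P\big(y_1=y_2=1,\ y_3=-1,\ d_I(x_1,x_3)\le d_{M_S}(x_1,x_2)\mid S\big).$$
These concern random triplets; we make no claim about the error of a nearest-neighbor rule.

**Corollary 1.** *Let $c=0$. On the event of Theorem 2, if $\alpha\le1/2$, then*
$$\alpha R_{FP}+(1-\alpha)R_{FN}\le R_S(M_S)+(2\kappa+2\gamma)\,\varepsilon .$$

*Proof.* Each error forces the corresponding hinge term to be at least $1$. The left-hand side is thus at most $R''(M_S)$. $\blacksquare$
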